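# Data-Independent Length Bounds for Multiplicative NMF Updates based on Kullback-Leibler, Gamma (γ > −1), and Rényi Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract—** The update rules of Seki and Takahashi for nonnegative matrix factorization use a lower bound $\epsilon$ and a penalty weight $C$, and their limit points are known to be stationary. For Kullback-Leibler divergence, Rényi divergence and γ-divergence with $\gamma>-1$, we bound the suitably scaled length of the whole path of the rank-one terms. For data of total mass one, the bound has order $\ln(2+1/\epsilon)+\ln(1+1/C)$ if $\epsilon,C>0$, and order one if $\epsilon=0$. Its constant depends only on the dimensions, the divergence, and bounds on the initial error and scale. The logarithmic order is optimal for $\epsilon\le1/4$. For $\epsilon,C>0$, the whole sequence converges to a stationary point. For $\epsilon=0$, it converges after rescaling, and the limit is stationary unless $\gamma<0$ and the data contain zeros. In that case we give a counterexample.

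## 1. Introduction

Given $X\in\mathbb R_+^{m\times n}$, nonnegative matrix factorization (NMF) asks for $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$ with

$$X\approx WH. \tag{1}$$

The multiplicative updates of Lee and Seung [1] reduce the error in (1) by changing $W$ and $H$ in turn. Yang and Oja [2] extended them to many error functions, including Kullback-Leibler, γ- and Rényi divergences.

For these three divergences, Seki and Takahashi [3] combined the lower bound $\epsilon>0$ of Gillis and Glineur [4] with a penalty of weight $C>0$. Their main theorem states that limit points exist and are stationary for the problem with the lower bound. This result is also part of the unified analysis in [5]. It does not say whether the sequence converges, how far it travels, or whether $\epsilon$ is needed.

Several works treat related methods. Zhao and Tan [6] study convergence to the set of stationary points in regularized NMF. Finesso and Spreij [7] analyze the unmodified I-divergence rule by means of three-index arrays and Hellinger distance, both of which we use. The Kurdyka-Łojasiewicz inequality [8] gives convergence of whole sequences for a β-divergence method with a lower bound [9], and for Bregman proximal methods up to the boundary [10]. The latter work uses a change of variables of the kind used in Section 4. These results concern one problem at a time. Uniform length bounds are known for gradient flows of definable families [11] and for the gradient method with small steps on a fixed smooth function [12].

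This paper strengthens the theorem of [3] as follows.

- If $\gamma<-1$ is excluded, the length of the path is bounded independently of the entries of $X$, for starts with bounded error and scale (Theorem 1). The dependence on $C$ and on small $\epsilon$ is optimal (Theorem 3).
- For $\epsilon,C>0$ and all parameters of the divergences, the whole sequence converges to a stationary point (Theorem 2).
- For Kullback-Leibler divergence, Rényi divergence and $\gamma>0$, one may take $\epsilon=0$, with or without the penalty. The rescaled factors then converge to a stationary point of the problem without the lower bound (Theorem 2). For $-1<\gamma<0$ this holds when $X$ is positive, but can fail otherwise (Theorem 4).

The difficulty is that the gradient and the multipliers have no uniform bound when entries of $X$ or $WH$ are small. The main idea is to show that, whenever an iteration gains little, the error is close to an almost critical value of one of finitely many restricted error functions. The method of [11] shows that such values are rare, uniformly in the data.

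## 2. Update Rules for Three Divergences

As in [3], $X$ has no zero row or column. Let $S=\sum_{ij}X_{ij}$. Divide $X$ by $S$, divide $W,H,\epsilon$ by $\sqrt S$, and replace $C$ by $CS$ for Kullback-Leibler divergence and by $CS^2$ otherwise. This preserves the updates, so **we assume $S=1$ throughout**.

Put $Z_{ijk}=W_{ik}H_{kj}$, $Y=WH$ and $s=\sum_{ij}Y_{ij}$. Up to an additive constant, the three error functions of [3] are

$$D=\Phi-\Psi+\frac C2(s-1)^2,\qquad \Phi=\frac1b\ln\sum_{ij}Y_{ij}^b,\qquad \Psi=\frac1a\ln\sum_{ij}P_{ij}Y_{ij}^a, \tag{2}$$

with $a,b,P$ as in Table 1. For $a=0$ we set $\Psi=\sum_{ij}P_{ij}\ln Y_{ij}$. Terms of $\Psi$ with $P_{ij}=0$ are omitted.

Table 1: Parameters of the error functions.

| Divergence | $a$ | $b$ | $P_{ij}$ |
|---|---|---|---|
| Kullback-Leibler | $0$ | $1$ | $X_{ij}$ |
| γ ($\gamma\ne-1,0$) | $\gamma$ | $1+\gamma$ | $X_{ij}$ |
| Rényi ($\rho>0$, $\rho\ne1$) | $1-\rho$ | $1$ | $X_{ij}^\rho/\sum_{i'j'}X_{i'j'}^\rho$ |

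The condition $b>0$ thus excludes only $\gamma<-1$, and $b\ge1$ excludes only $\gamma<0$.

Let $x=(x_v)$ list the entries of $W$ and $H$. The problem is

$$\text{minimize } D(x)\quad\text{subject to } x_v\ge\epsilon\ \text{ for all } v. \tag{3}$$

A feasible point is *stationary* if $D$ and its partial derivatives are finite there and

$$\partial D/\partial x_v\ge0,\qquad (x_v-\epsilon)\,\partial D/\partial x_v=0\qquad\text{for all }v.$$

Derivatives at $x_v=0$ are one-sided.

For positive $x$, define the probability arrays

$$Q_{ijk}=\frac{P_{ij}Y_{ij}^{a-1}Z_{ijk}}{\sum_{i'j'}P_{i'j'}Y_{i'j'}^a},\qquad R_{ijk}=\frac{Y_{ij}^{b-1}Z_{ijk}}{\sum_{i'j'}Y_{i'j'}^b}.$$

Let $I_v$ be the set of triples for which $x_v$ is a factor of $Z_{ijk}$, and put

$$\alpha_v=\sum_{I_v}(Q+CZ)>0,\qquad \beta_v=\sum_{I_v}(R+CsZ)>0.$$

With sums taken over the entries of either one of the two factors, we have

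$$x_v\frac{\partial D}{\partial x_v}=\beta_v-\alpha_v,\qquad \sum_v\alpha_v=1+Cs,\qquad \sum_v\beta_v=1+Cs^2. \tag{4}$$

An *update* replaces all entries of one factor by

$$x_v^+=\max\bigl(\epsilon,\ x_v(\alpha_v/\beta_v)^\eta\bigr),\qquad \eta=\frac1{p-q}. \tag{5}$$

Here $q=\min(a,0)$, while $p=\max(b,2)$ if $C>0$ and $p=\max(b,1)$ if $C=0$. An *iteration* updates $W$ and then $H$, and takes $x^{(l)}$ to $x^{(l+1)}$. The start $x^{(0)}$ is always positive and feasible.

We consider two settings:

- **(A)** $\epsilon>0$ and $C>0$. Then (5) gives the rules of [3, Table 3].
- **(B)** $\epsilon=0$ and $C\ge0$. For $C=0$, (5) gives the original rules of [2].

Multiplying a column of $W$ by a positive number and dividing the corresponding row of $H$ by it leaves $Z,D,\alpha,\beta$ unchanged. The *balanced* form of $x$ is the rescaling in which each such column and row have equal sums. In setting (B), rescaling commutes with (5) and preserves stationarity.

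## 3. Estimates for a Single Update

Consider one update. Write $\Delta=D-D^+$ and $t_v=x_v^+/x_v$ for the updated variables, and set $t_{ijk}=t_v$ on $I_v$. The ratio $\tau_{ij}=Y_{ij}^+/Y_{ij}$ is the conditional mean of $t$ given $(i,j)$, under both $Q$ and $R$. Sums without indices run over all triples, operations on arrays are entrywise, and $\|\cdot\|$ is the Euclidean norm.

Let $\ell_\mu(t)=(t^\mu-1)/\mu$ and $\ell_0(t)=\ln t$. This function is nondecreasing in both $t$ and $\mu$. Define

$$\Gamma=\Phi+\frac C2s^2,\qquad \Lambda=\Psi+Cs,$$

$$e_v=\sqrt{\beta_v}\,\bigl(t_v^{(p-q)/2}-1\bigr),\qquad \sigma=\Psi^+-\Psi-\sum Q\,\ell_q(t).$$

Then $D=\Gamma-\Lambda+C/2$. Unless stated otherwise, the constants in $\lesssim$ and $O(\cdot)$ depend only on $m,n,r,a,b$ and the number $G$ in (8) below.

**Lemma 1** We have $\sigma\ge0$ and $\sigma+\sum_ve_v^2\lesssim\Delta$. Moreover,

$$\Lambda^+-\Lambda\ge\eta Cs(1-s),\qquad\text{and}\qquad \Gamma^+-\Gamma\le\eta Cs(1-s)\ \text{ if }\epsilon=0. \tag{6}$$

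**Proof** The differences $\Phi^+-\Phi$ and $\Psi^+-\Psi$ are logarithms of power means of $\tau$, of orders $b$ and $a$, with weights $R$ and $Q$. Monotonicity of power means, Jensen's inequality and $\ln z\le z-1$ give

$$\Phi^+-\Phi\le\sum R\,\ell_p(t),\qquad \Psi^+-\Psi\ge\sum Q\,\ell_q(t).$$

In particular $\sigma\ge0$. Also, $s^+-s=\sum Z\ell_1(t)$ and $((s^+)^2-s^2)/2\le s\sum Z\ell_2(t)$. Hence

$$\Gamma^+-\Gamma\le\sum_v\beta_v\ell_p(t_v),\qquad \Lambda^+-\Lambda\ge\sigma+\sum_v\alpha_v\ell_q(t_v). \tag{7}$$

We have $t_v\ge(\alpha_v/\beta_v)^\eta$, with equality if $\epsilon=0$. So (6) follows from (4), (7), $\ell_q\ge\ell_{q-p}$ and $\ell_p\le\ell_{p-q}$.

For each $v$, either $\alpha_v=\beta_vt_v^{p-q}$, or $\alpha_v<\beta_vt_v^{p-q}$ and $t_v\le1$. Thus (7) gives

$$\Delta\ge\sigma+\sum_v\beta_vh(t_v),\qquad h(t)=t^{p-q}\ell_q(t)-\ell_p(t).$$

Since $h(1)=0$ and $h'(t)=(p-q)t^{p-q-1}\ell_q(t)$, the function $h$ is positive for $t\ne1$, and $h''(1)>0$. Furthermore, $h(0+)=1/p$, and $h(t)/t^{p-q}$ has a positive, possibly infinite, limit as $t\to\infty$. Therefore $h(t)\gtrsim(t^{(p-q)/2}-1)^2$. □

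For the rest of this section, assume $b>0$ and

$$D(x^{(0)})\le G,\qquad |\ln s^{(0)}|\le G \tag{8}$$

for some $G\ge1$. For example, if $s^{(0)}=1$ and the entries of $Y^{(0)}$ differ by a factor of at most $M$, then $G=1+\ln M+b^{-1}\ln(mn)$ works for every $X$ and $C$. Put $\kappa=1+C$.

**Lemma 2** Before and after every update, $0\le D\le G$, $s\gtrsim1$ and $\alpha_v+\beta_v\lesssim\kappa$. In addition, $s\lesssim1+C^{-1/2}$ in setting (A), and $s\lesssim1$ in setting (B).

**Proof** We have $\Psi\le\ln\max_{ij}Y_{ij}\le\Phi$. By Lemma 1, both $\Phi-\Psi$ and $C(s-1)^2/2$ therefore stay in $[0,G]$. This gives the upper bound on $s$ in (A). It also gives $Cs^2\le2C+4G$, which bounds $\alpha_v+\beta_v$ by (4).

If $C\ge8G$, then $|s-1|\le1/2$ and we are done. Otherwise $Cs$ and $Cs^2$ are $O(1)$, so $\Lambda$ and $\Gamma$ both equal $\ln s+O(1)$. By (6), an update from $s\le1$ does not lower $\Lambda$. An update from $s>1$ starts at $\Lambda\ge-O(1)$ and lowers it by at most $O(1)$. Hence $\Lambda\ge-O(1)$ at all times, and $s\gtrsim1$. In (B), the same argument with the second inequality of (6) bounds $\Gamma$ from above. □

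The next lemma takes the place of a Lipschitz bound on the gradient.

**Lemma 3** Every update satisfies

$$d:=s^{-p/2}\bigl\|(Z^+)^{p/2}-Z^{p/2}\bigr\|\lesssim\sqrt{\Delta/\kappa}. \tag{9}$$

For every entry $v$ of either factor, it also satisfies

$$\Bigl|\sqrt{\alpha_v^+}-\sqrt{\alpha_v}\Bigr|+\Bigl|\sqrt{\beta_v^+}-\sqrt{\beta_v}\Bigr|\lesssim\sqrt\Delta. \tag{10}$$

**Proof** The number $t^{p/2}$ lies between $1$ and $t^{(p-q)/2}$, and $\alpha_v\le\beta_vt_v^{p-q}$ for the updated variables. So Lemma 1 implies

$$\sum(R+CsZ)(t^{p/2}-1)^2+\sum Q\,(t^{q/2}-1)^2\lesssim\Delta. \tag{11}$$

Since $R\gtrsim(Z/s)^{\max(b,1)}$ and $s\gtrsim1$, we have $R+CsZ\gtrsim\kappa(Z/s)^p$. This proves (9).

For (10), it is enough by the triangle inequality to show that each of the arrays $\sqrt{CZ}$, $\sqrt{CsZ}$, $\sqrt R$ and $\sqrt Q$ moves by $O(\sqrt\Delta)$. For $\sqrt{CZ}$ this follows from (11), $p\ge1$ and $s\gtrsim1$.

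Let $\pi$ be a probability vector, $\|\cdot\|_\pi$ its $L^2$ norm, $\bar t$ the mean of $t$ under $\pi$, and $E=\|t^{p/2}-1\|_\pi$. For $0<\mu\le p$,

$$\Bigl\|\sqrt{t\,\bar t^{\,\mu-1}}-1\Bigr\|_\pi\le\|\sqrt t-1\|_\pi+|\bar t^{\,\mu/2}-\bar t^{\,1/2}|\le E+|\bar t^{\,p/2}-1|\le(1+p)E. \tag{12}$$

The last step uses $\bar t^{\,p/2}\le\|t^{p/2}\|_\pi\le1+E$ if $\bar t\ge1$, and $1-\bar t^{\,p/2}\le p(1-\|\sqrt t\|_\pi)\le pE$ otherwise.

If $C>0$, then (12) with $\pi=Z/s$ and $\mu=2$, together with (11), settles $\sqrt{CsZ}$. Applying (12) for each $(i,j)$ with $\pi_k=Z_{ijk}/Y_{ij}$ and $\mu=b$ gives $\|\sqrt{Rt\tau^{b-1}}-\sqrt R\|\lesssim\sqrt\Delta$. Now $R^+$ is proportional to $Rt\tau^{b-1}$, and normalizing a vector at most doubles its distance from a unit vector. This settles $\sqrt R$.

Finally, $Q^+=Qt\tau^{a-1}e^{-a(\Psi^+-\Psi)}$. If $a\ge0$, write $\sigma=\sigma_1+\sigma_2$, where

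$$\sigma_1=\Psi^+-\Psi-\sum Q\ln\tau\ge0,\qquad \sigma_2=\sum Q\ln(\tau/t)\ge0.$$

Then $\|\sqrt{Q^+}-\sqrt Q\|^2\le\sum Q\ln(Q/Q^+)=a\sigma_1+\sigma_2\lesssim\Delta$.

If $a<0$, put $u=t/\tau$, which has conditional mean one. Applying $z-1-\ln z\ge(\sqrt z-1)^2$ to $z=u$ and $z=u^a$ gives $\ell_1(u)-\ell_a(u)\gtrsim(u^{1/2}-u^{a/2})^2$. Hence

$$\sigma\ge\sum Q\bigl(\ell_a(\tau)-\ell_a(t)\bigr)=\sum Q\tau^a\bigl(\ell_1(u)-\ell_a(u)\bigr)\gtrsim\sum Q\bigl(\sqrt{t\tau^{a-1}}-t^{a/2}\bigr)^2.$$

With (11), this gives $\|\sqrt{Qt\tau^{a-1}}-\sqrt Q\|\lesssim\sqrt\Delta$. Normalizing as before completes the proof. □

For Kullback-Leibler divergence we also need to control the terms of $\Psi$ with small $P_{ij}$. Put $\theta=1/(1+\eta)<1$.

**Lemma 4** If $a=0$, $\epsilon=0$ and $P_{ij}>0$, then

$$P_{ij}\,|\ln Y_{ij}^{(l)}|\lesssim\theta^l+P_{ij}\ln(2\kappa/P_{ij}).$$

**Proof** Put $\omega=P_{ij}/\kappa$. Let $y,y',y''$ be the values of $Y_{ij}$ at the start, middle and end of an iteration. At the middle, put $w_k=W_{ik}/\sum_{i'}W_{i'k}$ and $h_k=H_{kj}/\sum_{j'}H_{kj'}$. By Lemma 2, the multipliers of $W_{ik}$ and $H_{kj}$ are $\gtrsim(\omega h_k/y)^\eta$ and $\gtrsim(\omega w_k/y')^\eta$, respectively.

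Choose $k$ with $Z_{ijk}\ge y/r$ at the start. Then $h_k\gtrsim y$, so $Z_{ijk}\gtrsim\omega^\eta y$ at the middle. It follows that $y'\gtrsim\omega^\eta y$ and $w_kh_k\gtrsim\omega^\eta y$. The same argument for the update of $H$, with its own choice of index, gives $y''\gtrsim\omega^\eta y'$. Following the first index $k$ through both updates, we obtain

$$y''\gtrsim y\left(\frac{\omega^2w_kh_k}{yy'}\right)^\eta\gtrsim y\left(\frac{\omega^{2+2\eta}}{y''}\right)^\eta.$$

Thus $\ln(1/y'')\le\theta\ln(1/y)+O(\ln(2/\omega))$. Since $D\ge P_{ij}\ln(s/Y_{ij})$, condition (8) gives $P_{ij}\ln(1/Y_{ij}^{(0)})\le2G$. Iterating the inequality and using $Y_{ij}\lesssim1$ proves the claim. □

## 4. Length of the Sequence of Solutions

We call a set or function *definable* if it is definable in the real field with exponentiation. This structure is o-minimal [13], and it contains logarithms and real powers of positive numbers. We use the following facts [14, Chapters 3, 6 and 7].

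1. A definable family of nonempty sets has a definable selection.
2. The members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of points and intervals.
3. For a definable family of maps from subsets of $\mathbb R$ to $\mathbb R^N$, each domain splits into a uniformly bounded number of points and open intervals such that every coordinate is $C^1$ and monotone on each interval.

The first half of the next proof is the talweg argument of [8, 11]. The second half applies it to sequences whose values match those of the function only approximately.

**Lemma 5** For every definable family of $C^1$ functions on $(0,1)^N$ there is a constant $K$ with the following property. Let $g$ belong to the family, let $\lambda\ge1$, let $F_0>F_1>\cdots$, and put $\delta_l=\sqrt{F_l-F_{l+1}}$. Suppose that for each $l$ in a set $\mathcal I$ we have $\delta_l\le1$ and there is a point $u$ with

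$$\|\nabla g(u)\|\le\lambda\delta_l,\qquad |g(u)-F_{l+1}|\le\lambda\delta_l^{3/2}.$$

Then $\sum_{l\in\mathcal I}\delta_l\le K\lambda$.

**Proof** For $y$ in the range of $g$, let $\mu(y)=\inf\{\|\nabla g(u)\|:g(u)=y\}$. For $\xi>0$, select $u(y)$ with $g(u(y))=y$ and $\|\nabla g(u(y))\|\le\mu(y)+\xi$, definably in $y$, $\xi$ and the parameters of $g$. By fact 3, $\int\|u'(y)\|\,dy\le K_0$, where $K_0$ depends only on the family. Differentiating $g(u(y))=y$ gives $1\le(\mu(y)+\xi)\|u'(y)\|$ at all but finitely many points. Letting $\xi\to0$, we obtain $\int dy/\mu(y)\le K_0$.

For $j\ge0$ put $V_j=\{y:\mu(y)\le\lambda2^{-j}\}$. The Lebesgue measures of these sets satisfy

$$\sum_{j\ge0}2^j|V_j|\le2\lambda\int\frac{dy}{\mu(y)}\le2\lambda K_0.$$

After enlarging $K_0$, each $V_j$ has at most $K_0$ components.

Consider the indices $l\in\mathcal I$ with $2^{-j-1}<\delta_l\le2^{-j}$. Their values $F_{l+1}$ are at least $4^{-j-1}$ apart and lie within $\lambda2^{-3j/2}$ of $V_j$. Their number is therefore at most

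$$K_0+4^{j+1}\bigl(|V_j|+2K_0\lambda2^{-3j/2}\bigr).$$

Multiplying by $2^{-j}$ and summing over $j$ proves the claim. □

We define the *length* $\mathcal L$ as the sum of the quantities $d$ in (9) over all updates of $W$ and of $H$. For the rules of [3], except those with $\gamma>1$, we have $p=2$, so that $d=\|Z^+-Z\|/s$. Put

$$L=\begin{cases}\ln(2+1/\epsilon)+\ln(1+1/C)&\text{in setting (A)},\\ 1&\text{in setting (B)}.\end{cases}$$

**Theorem 1** Let $b>0$ and $G\ge1$. There is a constant $K=K(m,n,r,a,b,G)$ such that, for every $X$ of total mass one, every $(\epsilon,C)$ in setting (A) or (B), and every positive feasible start satisfying (8),

$$\mathcal L\le KL,\qquad \sum_{\text{updates}}\sqrt\Delta\le KL\sqrt{1+C}.$$

**Proof** Put $F_l=D(x^{(l)})+\theta^l$ and $\delta_l=\sqrt{F_l-F_{l+1}}$. Then $\theta^l\lesssim\delta_l^2$, and both updates of iteration $l$ have $\Delta\le\delta_l^2$. By (9), it is enough to prove

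$$\sum_l\delta_l\lesssim L\sqrt\kappa. \tag{13}$$

Since $\sum_l\delta_l^2\le G+1$, the terms exceeding a fixed constant $\delta_*\in(0,1]$ contribute $O(1)$. We therefore consider only indices with $\delta:=\delta_l\le\delta_*$.

If $x_v^{(l+1)}>\epsilon$, the lower bound was inactive when $x_v$ was updated, so $e_v=\sqrt{\alpha_v}-\sqrt{\beta_v}$ at that time. Lemma 1 and (10) give

$$|\sqrt{\alpha_v}-\sqrt{\beta_v}|\lesssim\delta\quad\text{at }x^{(l+1)},\text{ whenever }x_v^{(l+1)}>\epsilon. \tag{14}$$

All quantities below are evaluated at $x^{(l+1)}$, and $N=(m+n)r$.

*Setting (A).* Let $T=1+\ln(\sup_ls^{(l)}/\epsilon^2)$. By Lemma 2, $T\lesssim L$. Also $x_v\le s/\epsilon<\epsilon e^T$. For a set $U$ of variables, define $g_U$ on $(0,1)^N$ by substituting into $D$

$$x_v=\epsilon e^{Tu_v}\quad(v\in U),\qquad x_v=\epsilon\quad(v\notin U).$$

These functions form a definable family with parameters $P,C,\epsilon,T,U$.

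Take $U=\{v:x_v>\epsilon\}$ and a point $u$ representing $x^{(l+1)}$. By (4), (14) and Lemma 2,

$$|\partial g_U/\partial u_v|=T|\beta_v-\alpha_v|\lesssim L\sqrt\kappa\,\delta\qquad(v\in U).$$

The other derivatives vanish, and $|g_U(u)-F_{l+1}|=\theta^{l+1}\lesssim\delta^2$. Applying Lemma 5 to each of the $2^N$ sets $U$ gives (13).

*Setting (B).* Replace $x^{(l+1)}$ by its balanced form. Then $x_v\le\sqrt s<T$ for a constant $T=O(1)$. Put $\nu=\min(b,1)/2$. By Lemma 2, $R+CsZ\lesssim\kappa Z^{2\nu}$, and hence $\beta_v\lesssim\kappa x_v^{2\nu}$.

If $x_v$ is the smaller of the two factors of $Z_{ijk}$, then (14) gives

$$Q_{ijk}\le\alpha_v\lesssim\delta^2+\kappa x_v^{2\nu}\le\delta^2+\kappa Z_{ijk}^\nu.$$

Thus $Q_{ij}:=\sum_kQ_{ijk}\le K_1(\delta^2+\kappa Y_{ij}^\nu)$ for a constant $K_1$. Let $J=\{(i,j):Q_{ij}>2K_1\delta^2\}$. On $J$ we have $Q_{ij}\le2K_1\kappa Y_{ij}^\nu$, and therefore

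$$Q_{ijk}=Q_{ij}Z_{ijk}/Y_{ij}\lesssim\kappa Z_{ijk}^\nu\qquad((i,j)\in J). \tag{15}$$

The mass $\vartheta$ of $Q$ outside $J$ is at most $2K_1mn\delta^2$. Choose $\delta_*$ so that this is at most $1/2$.

Let $D_J$ be obtained from $D$ by restricting the sum in $\Psi$ to $J$. Then $x_v\,\partial D_J/\partial x_v=\beta_v-\alpha_v^J$. Here $\alpha^J$ is defined like $\alpha$, except that $Q$ is set to zero outside $J$ and, if $a\ne0$, divided by $1-\vartheta$. We have $|\alpha_v^J-\alpha_v|\lesssim\delta^2$, so (14) also holds for $\alpha_v^J$. By (15), $\alpha_v^J+\beta_v\lesssim\kappa x_v^\nu$. Consequently,

$$|\beta_v-\alpha_v^J|\lesssim\sqrt\kappa\,\delta\,x_v^{\nu/2}.$$

Define $g_J$ on $(0,1)^N$ by substituting $x_v=Tu_v^{2/\nu}$ into $D_J$. These functions form a definable family with parameters $P,C,J$, where $\sum_JP_{ij}>0$. At the point $u$ representing the balanced iterate,

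$$\left|\frac{\partial g_J}{\partial u_v}\right|=\frac2{\nu u_v}|\beta_v-\alpha_v^J|\lesssim\sqrt\kappa\,\delta.$$

It remains to compare values. If $a\ne0$, then $|D_J-D|=|a^{-1}\ln(1-\vartheta)|\lesssim\delta^2$. If $a=0$, then $P_{ij}=Q_{ij}\lesssim\delta^2$ outside $J$. Lemma 4 and $\ln z\le4z^{1/4}$ then give $|D_J-D|\lesssim\kappa^{1/4}\delta^{3/2}$. In both cases

$$|g_J(u)-F_{l+1}|\lesssim\sqrt\kappa\,\delta^{3/2}.$$

Applying Lemma 5 to each of the at most $2^{mn}$ sets $J$ gives (13). □

Under the assumptions of Theorem 1, at most $KL/\delta$ updates have $d>\delta$, for any tolerance $\delta>0$. At most $KL\sqrt{(1+C)/\delta}$ updates reduce the error by more than $\delta$. The descent estimate alone gives the orders $\delta^{-2}$ and $\delta^{-1}$, respectively.

## 5. Convergence of the Whole Sequence

We now turn to the limit of the sequence.

**Theorem 2** Let $x^{(0)}$ be any positive feasible point.

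1. In setting (A), for every divergence in Table 1, $\sum_l\|x^{(l+1)}-x^{(l)}\|<\infty$, and $x^{(l)}$ converges to a stationary point of (3).
2. In setting (B) with $b>0$, the balanced iterates converge. The $k$th column of $W$ and the $k$th row of $H$ also converge without balancing, provided that their product does not tend to zero. If $b\ge1$ or $X$ is positive, the balanced limit is a stationary point of (3) with $\epsilon=0$.

**Proof** *Part 1.* For either sign of $b$, feasibility gives

$$D\ge\ln(\epsilon^2/s)+C(s-1)^2/2-|b|^{-1}\ln(mn).$$

By Lemma 1, $s$ is bounded, so the sequence stays in a compact box in the positive orthant. In this part, let the constants depend on the problem and on this box. There $\beta_v$ is bounded below, so Lemma 1 gives $\|x^+-x\|=O(\sqrt\Delta)$. Since $\sqrt{\alpha_v}$ and $\sqrt{\beta_v}$ are Lipschitz on the box, (10) holds even if $b<0$. The proof of Theorem 1 for setting (A) now gives $\sum\sqrt\Delta<\infty$.

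The sequence thus has finite length. Its limit satisfies $x_v=\max(\epsilon,x_v(\alpha_v/\beta_v)^\eta)$ for all $v$, which is stationarity by (4).

*Part 2.* Choose $G$ satisfying (8). By Theorem 1 and Lemma 2, $Z^{p/2}$ has finite total variation over all updates, so $Z$ converges. Put $\lambda_k=\sum_{ij}Z_{ijk}$. The balanced entries are $\sum_jZ_{ijk}/\sqrt{\lambda_k}$ and $\sum_iZ_{ijk}/\sqrt{\lambda_k}$. They are at most $\sqrt{\lambda_k}$, so they converge whether or not $\lambda_k\to0$. We mark limits by an asterisk.

Call $k$ *active* if $\lambda_k^*>0$. For such $k$, choose $(i,j)$ with $Z^*_{ijk}>0$. Then $\ln Z_{ijk}$ has finite total variation. Each update changes only one of $W_{ik}$ and $H_{kj}$, so both converge to positive limits. The remaining entries $W_{i'k}=Z_{i'jk}/H_{kj}$ and $H_{kj'}=Z_{ij'k}/W_{ik}$ then converge as well.

Now suppose that $b\ge1$ or $X$ is positive. Let $x^*$ consist of these limits for active $k$, and of zeros for the other $k$. It is a rescaling of the balanced limit, so it is enough to show that $x^*$ is stationary. Since $\Psi$ is bounded along the sequence, $D(x^*)$ is finite. For the same reason, if $a\le0$, then $Y_{ij}^*>0$ whenever $P_{ij}>0$. Put

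$$A_{ij}=\frac{P_{ij}Y_{ij}^{a-1}}{\sum_{i'j'}P_{i'j'}Y_{i'j'}^a}+C,\qquad B_{ij}=\frac{Y_{ij}^{b-1}}{\sum_{i'j'}Y_{i'j'}^b}+Cs.$$

Each $A_{ij}$ has a limit in $[0,\infty]$. Each $B_{ij}$ has a finite limit: this is clear if $b\ge1$, and otherwise $a<0$ and $X$ is positive, so $Y^*$ is positive.

For active $k$, the multiplier of $W_{ik}$ is $(\sum_jA_{ij}H_{kj}/\sum_jB_{ij}H_{kj})^\eta$. A standard argument (cf. [7]) gives

$$\sum_{j:\,H^*_{kj}>0}A^*_{ij}H^*_{kj}\le\sum_jB^*_{ij}H^*_{kj}<\infty. \tag{16}$$

Indeed, otherwise the multiplier would eventually exceed a constant greater than one, and the positive sequence $W_{ik}$ would diverge.

Varying $W_{ik}$ alone at $x^*$ changes only the entries $Y_{ij}$ with $H^*_{kj}>0$, and $A^*_{ij}$ is finite for these. So $\partial D/\partial W_{ik}$ exists and equals the second sum in (16) minus the first. It is therefore nonnegative. The same reasoning applies to $H_{kj}$.

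If $W^*_{ik}>0$, the analogue of (16) for each $H_{kj}$ shows that $A^*_{ij}<\infty$ for all $j$. The difference $\beta_v-\alpha_v$ belonging to $W_{ik}$ then tends to $W^*_{ik}\,\partial D/\partial W_{ik}$. It also tends to zero by (14). This proves complementarity for $W$, and the proof for $H$ is symmetric. For inactive $k$, all partial derivatives vanish because both the column and the row are zero. □

## 6. Sharpness of the Results

We first show that both logarithms in Theorem 1 are needed.

**Theorem 3** Let $b>0$, $m=n=2$ and $r=1$, and let all entries of $x^{(0)}$ equal $1/2$. For every $0<\epsilon\le1/4$ and $C>0$ there is a positive $X$ of total mass one such that $\mathcal L\ge L/K$, where $K$ depends only on $a$ and $b$.

**Proof** Condition (8) holds with $G=1+b^{-1}\ln4$ for every $X$. Take

$$X=\frac12\begin{pmatrix}1-\xi&1-\xi\\ \xi&\xi\end{pmatrix}.$$

The two entries of $H$ remain equal. By Lemma 2, all entries of $Y$ stay in a compact positive interval independent of $\xi$. We can therefore choose $\xi>0$ so small that the mass of $Q$ in the second row is always at most half that of $R$. The latter is at least $(\epsilon^2/s)^b/2$.

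At the stationary limit, every $\beta_v-\alpha_v$ is nonnegative. By (4), their sum over either factor is $Cs^*(s^*-1)$, so $s^*\ge1$. The term belonging to $W_{21}$ now gives

$$Cs^*(s^*-1)\ge\tfrac14(\epsilon^2/s^*)^b>0. \tag{17}$$

The sum over $H$ is thus positive, and complementarity forces $H^*=(\epsilon,\epsilon)$.

Let $\zeta=\|Z^{p/2}\|$, with initial value $\zeta_0$. By convexity, $\zeta\ge\zeta_0s^{p/2}$. Hence an update raises $\ln\zeta$ by at most $d/\zeta_0$, and the total increase of $\ln\zeta$ is $O(\mathcal L)$. The net increase is at least $(p/2)\ln s^*\ge0$. It follows that $\ln s^*\lesssim\mathcal L$ and that the total decrease is also $O(\mathcal L)$.

The updates of $H$ together change $\ln\zeta$ by $(p/2)\ln(2\epsilon)$. Therefore $\ln(1/(2\epsilon))\lesssim\mathcal L$. Finally, (17) gives

$$\ln(1/C)\le\ln4+(2+b)\ln s^*+2b\ln(1/\epsilon).$$

Since $\epsilon\le1/4$, these estimates imply $L\lesssim\mathcal L$. □

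We next show that the last assumption in Theorem 2 cannot be dropped.

**Theorem 4** Let $-1<\gamma<0$, $\epsilon=0$ and $C>0$. There are an $8\times8$ matrix $X$ without zero rows or columns and a positive start with $r=4$ for which the balanced iterates of the γ-divergence rule converge to a nonstationary point.

**Proof** We first work with $r=4$ and

$$X=\frac1{20}\begin{pmatrix}3&1&0&0\\1&3&0&2\\2&0&3&1\\0&0&1&3\end{pmatrix}.$$

Let $x^\circ$ be the balanced point whose four rank-one terms equal $1/10$ on

$$\{1,2\}\times\{1,2\},\qquad\{3,4\}\times\{3,4\},\qquad\{3\}\times\{1\},\qquad\{2\}\times\{4\},$$

respectively, and vanish elsewhere. These sets partition the support of $X$. At $x^\circ$ we have $s=1$, and on the support $A_{ij}=10X_{ij}+C$ and $B_{ij}=1+C$.

Call the variables that are positive at $x^\circ$ *large*. Call $W_{23},H_{34},W_{34},H_{41}$ *slow*, and all the others *fast*. Let $\mathcal F$ be the face on which exactly the large variables are positive.

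On $\mathcal F$, the vector of values $\ln Y_{ij}$ on the support ranges over a linear space. Since $a<0<b$, the function $\Phi-\Psi$ is convex in this vector, and strictly convex except along constant vectors. Its derivatives with respect to the large variables vanish at $x^\circ$, and the penalty fixes the scale. Hence $x^\circ$ is the unique balanced minimizer of $D$ on $\mathcal F$. At every point of $\mathcal F$ near $x^\circ$, however,

$$\partial D/\partial W_{13}=(B_{11}-A_{11})H_{31}<0. \tag{18}$$

For the first two components, the variables that are not fast span the rectangles listed above. For each of the last two, they span $\{2,3\}\times\{1,4\}$. All these rectangles are maximal in the support of $X$. Consequently, every term $Z_{ijk}$ outside the support has a fast factor. Also, every fast variable occurs in such a term whose other factor is not fast.

Consider positive balanced points near $x^\circ$, and allow constants to depend on $C$. Let $\varphi$ be the largest fast variable and $\psi$ the smallest slow variable. Put $\chi=\varphi^{\min(b,1-b)}/\psi$. The matrix $A$ is bounded, and $Y_{ij}=O(\varphi)$ outside the support. This has two consequences.

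- For a fast variable, $\beta_v/x_v\gtrsim\varphi^{b-1}\psi\ge1/\chi$. Its multiplier is $O(\chi^\eta)$.
- For any other variable, the entries of $R$ outside the support contribute $O(\varphi^b/\psi)=O(\chi)$ to $\beta_v/x_v$. As $x\to x^\circ$ and $\chi\to0$, its multiplier therefore tends to $1$ if it is large, and to $((1/2+C)/(1+C))^\eta$ if it is slow.

In the same limit the factors needed for rebalancing tend to one. The update of $W$ raises $\chi$ by at most a bounded factor, so these estimates apply to both updates of an iteration.

We can thus choose small radii $\varrho_1<\varrho_2$ and $\chi_0>0$ as follows. A rebalanced iteration that starts within $\varrho_1$ of $x^\circ$ with $\chi\le\chi_0$ ends within $\varrho_2$ of $x^\circ$. It does not increase $\chi$, and it multiplies every fast and slow variable by at most a fixed constant less than one.

By continuity and compactness, $D$ exceeds $D(x^\circ)$ by a fixed positive amount at all balanced points whose distance from $x^\circ$ lies in $[\varrho_1,\varrho_2]$ and whose fast and slow variables are small enough. Choose a positive balanced start with $\chi\le\chi_0$ sufficiently close to $x^\circ$. Since $D$ does not increase, the balanced iterates stay within $\varrho_1$ of $x^\circ$. They converge by Theorem 2, whose proof does not use $r<\min(m,n)$. The limit lies in $\mathcal F$ and is not stationary by (18).

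To meet the convention $r<\min(m,n)$ of [3], replace each entry of $X$ by a constant $2\times2$ block with the same sum. Replace each row of $W$ and each column of $H$ by two copies of half its value. The multipliers and the sign in (18) are unchanged. □

## 7. Conclusion

For Kullback-Leibler divergence, Rényi divergence and γ-divergence with $\gamma>-1$, the length of the path generated by the rules of Seki and Takahashi is bounded independently of the normalized data, once the initial error and scale are bounded. The worst-case length grows logarithmically in $1/\epsilon$ and $1/C$, and it stays bounded when $\epsilon=0$. With the lower bound, the whole sequence converges to a stationary point. Without it, the balanced iterates of the penalized rules do so for all data and all positive starts exactly when $-1<\gamma<0$ is also excluded.

The constant in Theorem 1 is not explicit, and its growth with $m,n,r$ remains to be determined. We have not treated $\epsilon=0$ or uniform bounds for $\gamma<-1$, nor the unbalanced factors of a component whose product tends to zero.
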